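# Higher-Order Attention Masks Are Free for Kernels but Not for Black Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order Transformer lets each attention head see only the pairs of hyperedges that realize one equality pattern. Its linear-time version relaxes this mask. We ask what it costs to keep the mask exactly on a hypergraph with $m$ hyperedges, without relying on cancellation. The answer depends on how attention is accessed.

If unmasked attention is a black box whose results are merged with positive weights, the cost on graphs is $m(\log m)^{2-o(1)}$, although approximating the mask costs only $O(m\log m)$. For order-$k$ hypergraphs the cost is $\Theta(m\log^k m)$ when each call selects its keys or its queries as a sub-tensor.

For kernel attention the overhead disappears. Every mask on every graph can be applied with $O(m)$ additions and no other operation. At every order, $O(m)$ floating-point operations give the same order of relative error as unmasked summation.

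## 1 Introduction

Equivariant linear layers on tensors split into one term for each equality pattern between an input and an output index [1]. Kim, Oh and Hong [2] turn each term into a masked attention head, and restrict these heads to the hyperedges that are present. To reach linear time they use kernel attention [3, 4] and let all queries sum over one common set of keys [2, Section 4.3]. A query can then attend to keys that its mask forbids, and one such key with a large score can determine its output.

Inclusion–exclusion would remove the forbidden keys in linear time, but it subtracts. Suppose a forbidden key has weight $1$, and the only admissible key has a weight below the unit roundoff. Then the computed normalizer is zero. Approximate attention routines have the same problem, since a relative error guarantee does not survive subtraction. This leads to our question: *what does an equality mask cost if cancellation is not allowed to do the work?*

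The closest earlier results come from the complexity of linear maps [5]. The mask $i\ne j$ on $n$ nodes is the matrix $J-I$. Covering it by all-ones submatrices takes total side length $\Theta(n\log n)$ [6, 7]. Partitions can be more expensive than covers [8]. Recent work on such decompositions concerns high Kronecker powers of a fixed small matrix [9, 10], whereas our masks are fixed powers of a large one.

Addition-only programs of linear size are known in three settings:

- sums over disjoint subsets of a complete family [11, 12];
- matrices with linearly many zeros [13];
- graph classes of bounded expansion [14].

None of these gives linear size for the edges of an arbitrary graph.

**Contributions.** First, we show that building second-order attention from unmasked calls costs $\Omega(m(\log m/\log\log m)^2)$, which is optimal up to the $\log\log m$ factors. Covering arguments cannot prove this, because the mask has covers of cost $O(m\log m)$. Our proof uses logarithms of Gram matrices on the key side and the query side at once. Second, we determine the cost at every order, up to a constant factor, for calls aligned with the tensor axes. Finally, we show that kernel attention needs neither this overhead nor the relaxation of [2]. On graphs $O(m)$ additions suffice, and at every order there is a stable linear-time algorithm.

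## 2 Preliminary

Throughout, the orders $k,l$ and the feature dimensions are constants. We write $[n]=\{1,\dots,n\}$, $J$ for the all-ones matrix, and $\|\cdot\|$ for the Euclidean norm.

**Equality masks.** Keys are indexed by $E\subseteq[n]^k$ and queries by $E'\subseteq[n]^l$, and $m=|E|+|E'|$. A class $\mu$ is a partition of the $k+l$ positions of a pair $(\mathbf i,\mathbf j)$. The pair is *admissible* if two positions hold the same node exactly when they lie in the same block. The mask $M\in\{0,1\}^{E\times E'}$ indicates the admissible pairs. A head with score function $\sigma>0$ computes

$$
\mathrm{Attn}_{\mathbf j}=\frac{\sum_{\mathbf i}M_{\mathbf i\mathbf j}\,\sigma(Q_{\mathbf j},K_{\mathbf i})V_{\mathbf i}}{\sum_{\mathbf i}M_{\mathbf i\mathbf j}\,\sigma(Q_{\mathbf j},K_{\mathbf i})}.\tag{1}
$$

The output is zero if $\mathbf j$ has no admissible key. We discard at the outset every tuple whose own equality pattern disagrees with $\mu$.

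Let $p$ be the number of blocks of $\mu$ that contain only key positions, and $q$ the number that contain only query positions. The remaining blocks are *shared*. We call $r=\min(p,q)$ the *exclusion order* of $\mu$. For layers from graphs to graphs we have $r\le2$, with equality for the class that joins disjoint edges. For $k=l$, the class with all positions distinct has $r=k$.

**Property 1.** *Group the tuples by their nodes on the shared blocks. Let $A_{\mathbf i}$ be the set of $p$ other nodes of a key, and $B_{\mathbf j}$ the set of $q$ other nodes of a query. A pair is admissible if and only if it lies in one group and $A_{\mathbf i}\cap B_{\mathbf j}=\emptyset$.*

*Proof.* The pattern within each tuple is already correct. Agreement on the shared blocks gives every remaining equality, and every remaining inequality that involves a shared block. Only the inequalities between $A_{\mathbf i}$ and $B_{\mathbf j}$ are left. ∎

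**Calls and schedules.** A *call* is a pair of nonnegative vectors $u\in\mathbb R^E$ and $v\in\mathbb R^{E'}$, with supports $S$ and $T$. It runs unmasked attention from the queries $T$ to the keys $S$, with key $\mathbf i$ weighted by $u(\mathbf i)$. Each query $\mathbf j$ adds the resulting numerator and normalizer, scaled by $v(\mathbf j)$, to its own totals. These totals are the numerator and denominator of Eq. (1) when

$$
M=\sum_t u_tv_t^\top .\tag{2}
$$

We call such a decomposition a *schedule*. Its *cost* is $\sum_t(|S_t|+|T_t|)$, the total number of tokens handed to the routine. Since all weights are nonnegative, relative error guarantees pass from the calls to the totals. HyperAttention treats the causal mask in this way [15].

A *box* is a set of the form $E\cap(X_1\times\dots\times X_k)$, or the analogous subset of $E'$. A call is *aligned* if at least one of $S,T$ is a box.

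**Masked sums.** Suppose $\sigma(Q,K)=\phi(Q)^\top\phi(K)$ with nonnegative features $\phi$. Then Eq. (1) reduces to matrix–vector products with the mask [16]. After splitting the values into positive and negative parts, we need a constant number of *masked sums*

$$
y_{\mathbf j}=\sum_{\mathbf i}M_{\mathbf i\mathbf j}\,x_{\mathbf i},\qquad x\ge0,\tag{3}
$$

and $O(m)$ further operations.

## 3 Higher-Order Attention from Unmasked Calls

In this section we determine the cost of schedules. We begin with constructions, and then prove lower bounds for graphs and for hypergraphs.

### 3.1 Upper bounds

The following bounds use standard tools: range trees [17], inclusion–exclusion, and color coding [18]. They are the targets for our lower bounds.

**Proposition 1.** *For every class $\mu$ and all supports $E,E'$:*

1. *There is a schedule of aligned calls with $0/1$ weights and cost $O(m\log^r m)$.*
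2. *If negative weights are allowed, Eq. (2) can be satisfied at cost $O(m)$.*
3. *For $0<\delta<1$, there are calls of total cost $O(\delta^{-2}m\log m)$ whose sum lies entrywise between $(1-\delta)M$ and $(1+\delta)M$.*

*Proof.* See Appendix A.1.1. ∎

Thus a second logarithm can only be forced by exactness and positivity together. Subtractive merging of attention calls is used in practice, with an acknowledged risk of cancellation [19].

### 3.2 Graphs need two logarithms

Our lower bounds use one family of supports. Fix $1\le s\le r$ and disjoint node sets $U_1,\dots,U_s$ of size $N$. For $c\le s$, let the $c$-th key-only block and the $c$-th query-only block range over $U_c$. Give every other block its own fixed new node. Keys and queries are then both indexed by $[N]^s$, we have $m=2N^s$, and the mask is

$$
M^{(s)}=(J-I)^{\otimes s},\qquad M^{(s)}_{ab}=1\iff a_c\ne b_c\text{ for all }c\le s.\tag{4}
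$$

For the class of disjoint edges, $M^{(2)}$ is self-attention on the edges of $K_{N,N}$. Our main result allows completely arbitrary calls.

**Theorem 1.** *Every schedule for $M^{(2)}$ has cost*

$$
\Omega\!\left(N^2\Big(\frac{\log N}{\log\log N}\Big)^{2}\right).
$$

*Hence every class with $r\ge2$ has worst-case cost $\Omega(m(\log m/\log\log m)^2)$. For $r=2$ the worst-case cost is $m(\log m)^{2-o(1)}$.*

*Proof.* See Appendix A.1.2. ∎

The idea is as follows. Slice the key vectors $u_t$ along the first index, and take the logarithm of the Gram operator of the slices on each line. This operator acts on a slice almost as multiplication by the logarithm of its support size. Do the same for the query vectors along the second index.

The pure multiplications contribute nothing to the pairing of the two sides, since the keys and queries of a call differ in both indices. Each call therefore contributes only a product of two errors, each of relative size $O(\log\log N)$. The whole mask contributes $\Omega(N^2\log^2N)$.

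The theorem has a purely combinatorial consequence. The *weight* of a family of bicliques is the sum of their numbers of vertices.

**Corollary 1.** *The Kneser graph $K(n,2)$ has a biclique cover of weight $O(n^2\log n)$, but each of its biclique partitions has weight $\Omega(n^2(\log n/\log\log n)^2)$.*

*Proof.* The calls in Proposition 1(3) give the cover. A partition, with each biclique taken in both directions, is a schedule for the adjacency matrix. That matrix contains $M^{(2)}$ with $N=\lfloor n/2\rfloor$. ∎

### 3.3 One logarithm for each order

The argument above places one operator on each side of the mask, so it gains two logarithms. For aligned calls, a rank argument gains all $r$ and loses no $\log\log$ factor.

**Theorem 2.** *Let $N=2^h$. Every schedule of aligned calls for $M^{(r)}$ has cost at least $2N^r(h/14)^r$. Hence the worst-case cost of aligned schedules is $\Theta(m\log^r m)$ for every class of exclusion order $r\ge1$.*

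*Proof.* See Appendix A.1.3. ∎

Only one side of each call has to be a box, and that side may vary from call to call.

## 4 Exact Kernel Attention in Linear Time

With kernel features, partial sums can be reused between calls, so the bounds of Section 3 no longer apply. We now show that this reuse removes all the logarithms.

### 4.1 Additions suffice for graphs

An *addition program* is a fixed sequence of additions applied to inputs, earlier results and the constant $0$. It may depend on the supports but not on the input values.

**Theorem 3.** *Suppose $p,q\le2$, as holds for every class with $k,l\le2$. For all supports, the masked sums in Eq. (3) have an addition program of length $O(m)$. The program is valid over every commutative monoid.*

*Proof.* See Appendix A.1.4. ∎

For the class of disjoint edges, Sergeev's construction [12] gives $O(n^2)$ additions. That of Kulikov et al. [13] gives a bound proportional to the sum of the squared degrees, and Proposition 1 gives $O(m\log^2m)$. Theorem 3 is linear for every degree sequence. It also covers max-pooling and log-sum-exp pooling, where subtraction is unavailable or unsafe.

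### 4.2 A stable algorithm for every order

At higher orders we allow comparisons, and use them to ensure that no subtraction is harmful. We work in the standard floating-point model [20]. Each operation has relative error at most $\varepsilon$, and there is no overflow or underflow. We assume that $\varepsilon\log m$ is below a small constant depending on $k,l$.

**Theorem 4.** *For every class and all supports, the masked sums in Eq. (3) can be computed with $O(m)$ arithmetic operations and comparisons, each sum with relative error $O(\varepsilon\log m)$. The error does not depend on the weights of the forbidden keys.*

*Proof.* See Appendix A.1.5. ∎

**Corollary 2.** *Given the features, masked kernel attention of any order can be evaluated with $O(m)$ arithmetic operations and comparisons. Each coordinate of $\mathrm{Attn}_{\mathbf j}$ has error $O(\varepsilon\log m)\sum_{\mathbf i}\alpha_{\mathbf i\mathbf j}|V_{\mathbf i}|$, where $\alpha$ denotes the exact masked attention weights and $|V_{\mathbf i}|$ is taken coordinatewise.*

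*Proof.* The normalizer and the positive and negative parts of the numerator are nonnegative combinations of masked sums. So each has relative error $O(\varepsilon\log m)$. One subtraction and one division give the claim. ∎

This is the usual error bound for unmasked kernel attention with pairwise summation.

## 5 Discussion

We have measured the cost of keeping the masks of a higher-order Transformer without harmful cancellation. For kernel attention the cost is a constant factor at every order, so the relaxation in [2] is not needed for linear complexity. For attention used as a black box, each exclusion order costs a logarithm. We proved this for arbitrary calls on graphs, up to $\log\log m$ factors, and for aligned calls in general.

Several limitations remain. For $r\ge3$ and arbitrary calls, our bounds leave the exponent of the logarithm between $2$ and $r$. We do not know whether Theorem 3 extends to $p=q=3$. The constant in Theorem 4 grows rapidly with the order, and we have not measured running times.

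## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Proposition 1 (Section 3.1)

By Property 1, we may treat each group separately.

*Part 1.* By symmetry, assume $p\le q$. If $p=0$, one call per group suffices. Otherwise, place the nodes that occur at the leaves of a complete binary tree of depth $h=O(\log m)$. An *interval* is the set of leaves below a vertex of this tree.

Write $a_1,\dots,a_p$ for the nodes of a key in its key-only blocks. For each tuple of intervals $(I_1,\dots,I_p)$, make one call:

- its keys are those with $a_c\in I_c$ for all $c$, and they form a box;
- its queries are those for which every $I_c$ is a maximal interval disjoint from $B_{\mathbf j}$.

The maximal intervals disjoint from $B_{\mathbf j}$ partition its complement. Hence an admissible pair lies in exactly one call, and any other pair lies in none. There are at most $qh$ such intervals, because the sibling of each one meets $B_{\mathbf j}$. So a query joins at most $(qh)^p$ calls, and a key joins at most $(h+1)^p$.

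*Part 2.* Use the identity

$$
\mathbf 1[A\cap B=\emptyset]=\sum_C(-1)^{|C|}\,\mathbf 1[C\subseteq A]\,\mathbf 1[C\subseteq B],
$$

with one call for each set $C$. A key joins at most $2^p$ calls, and a query joins at most $2^q$.

*Part 3.* Color the nodes red or blue uniformly at random. Make a call between the keys with $A_{\mathbf i}$ all red and the queries with $B_{\mathbf j}$ all blue. It contains only admissible pairs, and contains each one with probability $2^{-p-q}$. Repeat this $R=O(\delta^{-2}\log m)$ times, with weight $2^{p+q}/R$. A Chernoff bound and a union bound over at most $m^2$ pairs give the claim. ∎

#### A.1.2 Proof of Theorem 1 (Section 3.2)

We first need a lemma. It is in the spirit of the commutator estimates of interpolation theory [21], but its proof is elementary.

**Lemma 1.** *Let $\tau\ge e^2$. Let $\mathcal W$ be a finite multiset of nonzero vectors that lie in $[0,1]^N$ and span $\mathbb R^N$. Suppose each coordinate is in the support of at most $\tau-1$ of them. Put $H=\sum_{w\in\mathcal W}ww^\top$. Then every $w\in\mathcal W$ with support size $s$ satisfies*

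$$
\|(\ln H)w-(\ln s)w\|^2\le 2s\ln^2\tau .
$$

*Proof.* We have $\|w\|^2\le s$. For $w'\in\mathcal W$, the Cauchy–Schwarz inequality gives

$$
\langle w,w'\rangle^2\le s\sum_{x\in\operatorname{supp}w}w'(x)^2 .
$$

Summing over $w'$ yields $w^\top Hw\le(\tau-1)s^2$.

Next let $z=H^{-1}w$. Since $H\succeq ww^\top$, we have $(w^\top z)^2\le z^\top Hz=w^\top z$. Hence $w^\top H^{-1}w\le1$.

For every $\xi>0$,

$$
\ln^2\xi\le\ln^2\tau\,\Big(1+\frac{\xi+\xi^{-1}}{\tau}\Big).
$$

This is clear for $\xi\in[1/\tau,\tau]$. For $\xi>\tau$ it holds because $(\ln^2\xi)/\xi$ decreases on $[e^2,\infty)$. The case $\xi<1/\tau$ is symmetric. Applying the inequality to the eigenvalues of $H/s$ gives

$$
\|\ln(H/s)\,w\|^2\le\ln^2\tau\,\Big(s+\frac{(\tau-1)s+s}{\tau}\Big)=2s\ln^2\tau .\qquad∎
$$

We turn to the theorem. Let $M^{(2)}=\sum_tu_tv_t^\top$ be a schedule of cost $W$ with no zero terms, and let $N$ be large. We may assume $W\le N^2\ln^2N$, since otherwise we are done.

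Nonnegativity has two consequences. First, $\max u_t\cdot\max v_t\le1$, so after rescaling both vectors have entries in $[0,1]$. Second,

$$
a_1\ne b_1\ \text{ and }\ a_2\ne b_2\qquad\text{for all }a\in S_t,\ b\in T_t.\tag{5}
$$

**Step 1: remove overloaded tokens.** Put $\Delta=4\ln^2N$. Let $G\subseteq[N]^2$ be the set of keys that lie in at most $\Delta$ calls, and let $G'$ be the corresponding set of queries. At most $W/\Delta\le N^2/4$ tokens are excluded in total, so

$$
|G\cap G'|\ge\tfrac34N^2 .
$$

Set $u_t$ to zero outside $G$ and $v_t$ to zero outside $G'$. Eq. (5) still holds, the cost is at most $W$, and

$$
\sum_tu_t(a)v_t(b)=\mathbf 1_G(a)\,M^{(2)}_{ab}\,\mathbf 1_{G'}(b).\tag{6}
$$

**Step 2: define two operators.** Put $\tau=\Delta+3$ and $\lambda=\ln\tau=O(\log\log N)$.

Consider the family consisting of all $u_t$, the vector $\mathbf 1_G$, and the indicators of all single points of $[N]^2$. On each line $[N]\times\{y\}$, the nonzero restrictions of these vectors satisfy the hypotheses of Lemma 1. Let $\mathcal L$ be the operator on $\mathbb R^{[N]^2}$ that acts on each such line by the corresponding matrix $\ln H$. Thus $\mathcal L_{ca}=0$ unless $a_2=c_2$.

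For $f$ in the family, let $s_f(y)$ be its support size on the line $y$. Define $\tilde f(x,y)=f(x,y)\ln s_f(y)$ on the support of $f$, and $\tilde f=0$ elsewhere. Summing Lemma 1 over the lines gives

$$
\mathcal Lf=\tilde f+e_f,\qquad\|e_f\|^2\le2\lambda^2\,|\operatorname{supp}f| .\tag{7}
$$

For the indicator of a point $c$ we have $\tilde f=0$. Therefore $|\mathcal L_{cc}|\le\sqrt2\lambda$.

Define $\mathcal K$ in the same way, using the lines $\{x\}\times[N]$, the vectors $v_t$, the vector $\mathbf 1_{G'}$, and the point indicators. Then $\mathcal K_{cb}=0$ unless $b_1=c_1$, and the analogue of Eq. (7) holds. We estimate

$$
\Phi=\sum_t\langle\mathcal Lu_t,\mathcal Kv_t\rangle
$$

in two ways.

**Step 3: each call contributes little.** Fix $t$ and omit it from the notation.

The vector $\mathcal Kv$ is supported on points whose first coordinate occurs in $T$. The vector $\tilde u$ is supported on $S$. By Eq. (5), $\langle\tilde u,\mathcal Kv\rangle=0$. Using second coordinates in the same way gives $\langle\mathcal Lu,\tilde v\rangle=0$. Also $\langle\tilde u,\tilde v\rangle=0$. Hence

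$$
\langle\mathcal Lu,\mathcal Kv\rangle=\langle\mathcal Lu-\tilde u,\ \mathcal Kv-\tilde v\rangle\le2\lambda^2\sqrt{|S||T|}\le\lambda^2(|S|+|T|).
$$

Summing over the calls,

$$
\Phi\le\lambda^2W.\tag{8}
$$

**Step 4: the mask contributes much.** By Eq. (6),

$$
\Phi=\sum_{c,a,b}\mathcal L_{ca}\,\mathcal K_{cb}\,\mathbf 1_G(a)\,M^{(2)}_{ab}\,\mathbf 1_{G'}(b).
$$

A nonzero term has $a_2=c_2$ and $b_1=c_1$. For such $a$ and $b$, we have $M^{(2)}_{ab}=1$ exactly when $a\ne c$ and $b\ne c$. The sums over $a$ and $b$ therefore separate, and $\Phi=\langle g,g'\rangle$ with

$$
g(c)=(\mathcal L\mathbf 1_G)(c)-\mathcal L_{cc}\mathbf 1_G(c),\qquad g'(c)=(\mathcal K\mathbf 1_{G'})(c)-\mathcal K_{cc}\mathbf 1_{G'}(c).
$$

Let $s_y$ be the number of points of $G$ on the line $y$. Since $\xi\ln^2\xi\le1$ on $(0,1]$,

$$
\|\widetilde{\mathbf 1_G}-(\ln N)\mathbf 1_G\|^2=\sum_{y:\,s_y>0}s_y\ln^2(N/s_y)\le N^2 .
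$$

Combining this with Eq. (7) and the bound on $\mathcal L_{cc}$ gives

$$
\|g-(\ln N)\mathbf 1_G\|\le(2\sqrt2\lambda+1)N\le4\lambda N .
$$

The same bound holds for $g'$ and $G'$. Thus

$$
\Phi\ge|G\cap G'|\ln^2N-8\lambda N^2\ln N-16\lambda^2N^2\ge\big(\tfrac34-o(1)\big)N^2\ln^2N .
$$

Together with Eq. (8), this gives $W\ge(\tfrac34-o(1))N^2\ln^2N/\lambda^2$.

Every class with $r\ge2$ realizes $M^{(2)}$ with $m=2N^2$, by Eq. (4). For $r=2$, the matching upper bound is Proposition 1(1). ∎

#### A.1.3 Proof of Theorem 2 (Section 3.3)

Sampling at every scale is a familiar device in lower bounds for bounded-depth circuits [22]. Here we give each coordinate its own scale.

For $\pi\in\{1,\tfrac12,\dots,\tfrac2N\}^r$, write $|\pi|=\prod_c\pi_c$. There are $h^r$ choices of $\pi$. Form $Z_c\subseteq[N]$ by keeping each element with probability $\pi_c$, with all choices independent. Let $Z=Z_1\times\dots\times Z_r$.

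The matrix $J-I$ of size $z$ has rank at least $\max(z-1,0)$, and rank is multiplicative under Kronecker products. Since $\pi_cN\ge2$,

$$
\mathbb E\operatorname{rank}M^{(r)}[Z,Z]\ge\prod_c(\pi_cN-1)\ge(N/2)^r|\pi| .
$$

This rank is at most the number of calls with both sides meeting $Z$. Let $P_t(\pi)$ be the probability of that event for call $t$. Dividing by $|\pi|$ and summing over $\pi$, we obtain

$$
h^r(N/2)^r\le\sum_t\sum_\pi\frac{P_t(\pi)}{|\pi|}.\tag{9}
$$

Fix a call with nonempty sides $S,T$. By symmetry, assume $S=X_1\times\dots\times X_r$. By nonnegativity, the projections of $S$ and $T$ on each coordinate are disjoint. So the events that $S$ meets $Z$ and that $T$ meets $Z$ are independent.

Put $z_c=\pi_c|X_c|$, so that $\prod_cz_c=|\pi||S|$. The first event has probability at most $\prod_c\min(1,z_c)$. The second has probability at most $\min(1,|\pi||T|)\le\sqrt{|\pi||T|}$. Hence

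$$
\frac{P_t(\pi)}{|\pi|}\le\sqrt{|S||T|}\ \prod_c\min(z_c,z_c^{-1})^{1/2}.
$$

As $\pi_c$ varies, $z_c$ runs through a geometric progression with ratio $2$. So each factor sums to at most $2/(1-2^{-1/2})<7$.

The right side of Eq. (9) is therefore at most $7^r\sum_t\sqrt{|S_t||T_t|}$, which is at most $7^r/2$ times the cost. This proves the lower bound. Proposition 1(1) gives the upper bound. ∎

#### A.1.4 Proof of Theorem 3 (Section 4.1)

We use one published result.

**Lemma 2** (Kulikov et al. [13, Theorem 1]). *Over a commutative semigroup, an $n\times n$ zero-one matrix with $z=\Omega(n)$ zeros can be applied to a vector with $O(z)$ additions.*

By padding, an $a\times b$ matrix with $z$ zeros can be applied with $O(a+b+z)$ additions over a commutative monoid. The main step is the next lemma.

**Lemma 3.** *For a simple bipartite graph with $m$ edges, all sums $\sum_{f\cap e=\emptyset}x_f$, one for each edge $e$, can be computed with $O(m)$ additions.*

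*Proof.* We solve a larger task by recursion. All graphs below have their isolated vertices removed, and $\nu(G)$ denotes the number of vertices of $G$. A program for $G$ has two phases.

- Phase one receives the $x_e$ and returns $s_w=\sum_{e\ni w}x_e$ for each vertex $w$.
- Phase two receives an offset $z_w$ for each vertex. For each edge $e=ab$, it returns $z_a+z_b+\sum_{f\cap e=\emptyset}x_f$.

Taking all offsets to be zero gives the lemma.

**Construction.** Give each vertex of $G$ a fresh random bit, and split the edges into six classes:

- $P_1$ consists of the edges whose left end has degree one;
- $P_2$ consists of the other edges whose right end has degree one;
- the remaining edges form four *cells*, according to the bits of their two ends.

Note that $|P_1|+|P_2|\le\nu(G)$. We construct programs for the cells recursively, and show that $O(\nu(G))$ further additions suffice.

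In phase one, obtain the vertex sums $s^C_w$ of each class $C$. For the cells, use their first phases. For $P_1$ and $P_2$, add directly. Then $s_w=\sum_Cs_w^C$.

For phase two, consider an ordered pair of classes $(C,C')$, other than a cell paired with itself. We claim there is a side, left or right, with the following property: edges $f\in C$ and $e\in C'$ are disjoint exactly when their ends on that side differ.

- If one class is $P_1$, a common left end forces $e=f$. So the right side works.
- Otherwise, if one class is $P_2$, the left side works for the same reason.
- Two different cells have different bits on some side. Their edges never meet on that side, so the opposite side works.

The contribution of $C$ to an edge $e\in C'$ is therefore $\sum_{w'\ne w}s^C_{w'}$. Here $w$ is the end of $e$ on the chosen side, and $w'$ runs over that side. Prefix and suffix sums compute these quantities for all $w$ with $O(\nu(G))$ additions.

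For each class $C'$ and vertex $w$, add to $z_w$ all contributions to $C'$ that are attached to $w$. Call the result $z^{C'}_w$. If $C'$ is a cell, pass these offsets to its second phase, which supplies the contribution of the cell to itself. If $C'$ is $P_1$ or $P_2$, return $z_a^{C'}+z_b^{C'}$ for each of its edges $ab$.

**Length.** The length is at most a constant times the sum of $\nu(G)$ over all graphs in the recursion.

Fix a vertex $w$ of original degree $d$. It appears in at most two cells of any graph, and in none if its degree there is one. Let $n_t$ be the number of graphs at depth $t$ in which $w$ has degree at least two. Then $n_t\le2^t$, and $w$ appears in at most $1+2\sum_tn_t$ graphs in all.

Two edges at $w$ have different other ends. So they stay in the same graph for $t$ levels with probability at most $2^{-t}$. Hence

$$
\sum_{t\ge0}\mathbb E\,n_t\le\sum_{t\ge0}\min(2^t,\ d^22^{-t})\le4d .
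$$

Summing over the vertices, the expected total of $\nu(G)$ is at most $2m+16m$. Some choice of bits therefore gives a finite recursion of length $O(m)$. ∎

We now deduce the theorem. By Property 1, we work in one group. Add together the keys with the same set $A_{\mathbf i}$, and identify the queries with the same set $B_{\mathbf j}$.

If $r=0$, every output is the total sum. If $p=1$, each query has at most $q$ forbidden keys. If $q=1$, each key is forbidden for at most $p$ queries. In both cases Lemma 2 applies.

Suppose $p=q=2$. Form the graph whose edges are all the sets $A_{\mathbf i}$ and $B_{\mathbf j}$. Set $x_e=0$ on the edges that are not keys. As in [13, Lemma 2], take a cut containing at least half of the edges. Let $X$ be the set of crossing edges, and let $G_L,G_R$ be the graphs inside the two sides. We compute the contributions between these three sets separately.

- Within $X$, use Lemma 3.
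- Between $G_L$ and $G_R$, all pairs are disjoint, so two total sums suffice.
- Between $G_L$ and $X$, a crossing edge matters only through its left end. Merge the crossing edges with the same left end, adding their inputs and sharing their outputs. In either direction the resulting matrix has at most $2|G_L|$ zeros, so Lemma 2 applies. Treat $G_R$ and $X$ in the same way.
- Within $G_L$ and within $G_R$, recurse.

The nonrecursive work, including adding up the contributions, is linear in the number of edges. The two recursive graphs together have at most half of the edges. The total length is therefore $O(m)$. ∎

#### A.1.5 Proof of Theorem 4 (Section 4.2)

The branching below is a weighted version of Monien's search tree for representative sets [23]. By Property 1, we work in one group. The case $r=0$ is a single sum, so assume $p,q\ge1$.

**Tables.** For node sets $Z$ and $C$, define

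$$
s_Z(C)=\sum_{\mathbf i:\ A_{\mathbf i}\cap Z=\emptyset,\ C\subseteq A_{\mathbf i}}x_{\mathbf i}.
$$

For a fixed $Z$, each key contributes to at most $2^p$ entries. So $O(m)$ additions compute the whole table. With pairwise summation, each computed entry $\hat s_Z(C)$ has relative error at most $\gamma=O(\varepsilon\log m)$, because its terms are nonnegative [20].

Call a node $w$ *heavy for $Z$* if the floating-point test $4q\,\hat s_Z(\{w\})>\hat s_Z(\emptyset)$ succeeds. Since $\gamma$ and $\varepsilon$ are small,

$$
w\text{ heavy}\ \Rightarrow\ s_Z(\{w\})>\frac{s_Z(\emptyset)}{8q},\qquad w\text{ not heavy}\ \Rightarrow\ s_Z(\{w\})\le\frac{s_Z(\emptyset)}{2q}.
$$

We have $\sum_ws_Z(\{w\})=p\,s_Z(\emptyset)$, so at most $8pq$ nodes are heavy. No node of $Z$ is heavy.

Build a tree of sets with root $\emptyset$. A set $Z$ with $|Z|<q$ has one child $Z\cup\{w\}$ for each node $w$ that is heavy for $Z$. The tree has at most $\sum_{t\le q}(8pq)^t=O(1)$ vertices. Compute a table at each of them.

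**Queries.** For a query $\mathbf j$ with set $B=B_{\mathbf j}$, start at $Z=\emptyset$. While $B$ contains a node that is heavy for $Z$, add one such node to $Z$. After at most $q$ steps we reach a set $Z\subseteq B$ for which no node of $B$ is heavy.

Every key that meets $Z$ is forbidden. Inclusion–exclusion over the remaining keys therefore gives

$$
y_{\mathbf j}=\sum_{C\subseteq B}(-1)^{|C|}s_Z(C).\tag{10}
$$

Since no node of $B$ is heavy,

$$
y_{\mathbf j}\ge s_Z(\emptyset)-\sum_{w\in B}s_Z(\{w\})\ge\tfrac12s_Z(\emptyset).
$$

Each of the $2^q$ terms in Eq. (10) thus has absolute value at most $s_Z(\emptyset)\le2y_{\mathbf j}$. Evaluating Eq. (10) from the computed table has error $O(\gamma+\varepsilon)\,y_{\mathbf j}$ and takes $O(1)$ operations. If $y_{\mathbf j}=0$, all the terms vanish and the result is exact. ∎
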